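# Smoothing, Dimension and the Limits of Computationally and Statistically Efficient Single Index Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many covariates a single-index model can have before root-$n$ estimation of one coefficient becomes impossible, or impossible in polynomial time. There are $p=\lfloor n^\rho\rfloor$ covariates, $0<\rho<1$, with unknown distribution, and the index is not assumed sparse. The link has $\beta>1$ derivatives, and the regression of the covariates on the index has $\alpha\ge0$ derivatives. For links with slope bounded below, normal errors, and design densities within a factor two of the standard normal, the minimax rate is $n^{-1/2}+(p/n)^{(\beta+\max(\alpha,1))/2}$. If continuous learning with errors is hard, the best rate in polynomial time is $n^{-1/2}+(p/n)^{(\alpha+\beta)/2}$. Both statements hold up to an arbitrarily small power of $n$ in the second term. Thus computation lowers the critical dimension exactly when $\alpha<1$. The polynomial-time rate extends to a general class of light-tailed designs and, given an initial estimator, to non-monotone links. When $\rho<1-1/(\alpha+\beta)$, the estimator is asymptotically normal, with variance at most $1+\epsilon$ times the normal-error semiparametric bound for any prescribed $\epsilon>0$.

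*Key words and phrases:* Bandwidth; Computational lower bound; Critical dimension; Semiparametric efficiency; Under-smoothing.

## 1 Introduction

The main argument for the single-index model
$$Y=g(\theta_0^\top X)+\varepsilon,\qquad X\in\mathbb R^p, \tag{1}$$
is that the unknown link $g$ has only one variable, however large $p$ may be. For fixed $p$, root-$n$ estimators of $\theta_0$ were given by Härdle and Stoker (1989), Ichimura (1993), Härdle, Hall and Ichimura (1993) and Hristache, Juditsky and Spokoiny (2001). Xia, Härdle and Linton (2009) study an estimator that is at once easy to compute and semiparametrically efficient, and that needs no under-smoothing. They assume an initial estimator and six derivatives for both the link and $E(X|\theta^\top X=t)$. They also argue that the higher order terms of their estimator escape the curse of dimensionality.

Computational cost and the curse of dimensionality both concern growing $p$. We therefore ask how fast $p$ can grow while computational and statistical efficiency remain compatible. Earlier results leave this open for three reasons.

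(1) *Symmetric designs.* Eftekhari, Banerjee and Ritov (2021) obtain root-$n$ inference for sparse indices under Gaussian or elliptical designs, and point to other designs as unexplored. Bellec (2022) and Sawaya, Uematsu and Imaizumi (2024) allow $p$ proportional to $n$ with Gaussian covariates. In these settings $E(X|\theta_0^\top X=t)$ is linear.

(2) *Particular estimators or known functionals.* Andresen and Spokoiny (2014) study the critical dimension for profile likelihood. Koltchinskii and Li (2023) obtain the rate $n^{-1/2}+(p/n)^{s/2}$ for a known $s$-smooth functional of a parameter. They start from estimators that are root-$n$ consistent in each direction, and here the existence of such estimators is the question.

(3) *Hardness of finding the direction.* The computational lower bounds of Song, Zadik and Bruna (2021) and Damian et al. (2024) concern links for which even a rough estimate of $\theta_0$ is hard to find. They do not apply to nearly linear links.

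Let $\beta>1$ be the smoothness of $g$ and $\alpha\ge0$ that of $E(X|\theta_0^\top X=t)$. We prove the following, with $\ll$ meaning smaller by a power of $n$.

(i) Suppose the design is light-tailed and non-degenerate, and either $g'$ is bounded below or an initial estimator is available. Then every bandwidth with
$$(p/n)^{1/2}\ll h\ll n^{-1/(2\alpha+2\beta)} \tag{2}$$
gives a polynomial-time, asymptotically normal estimator. With normal errors, its loss of efficiency can be made arbitrarily small.

(ii) When the two ends of (2) are in the opposite order, no polynomial-time estimator is uniformly root-$n$ consistent, provided continuous learning with errors is hard. This is so even for nearly linear links and nearly Gaussian designs.

(iii) If $\alpha\ge1$, the same impossibility holds for all estimators, with no hardness assumption.

(iv) If $\alpha<1$, the design density is within a factor two of the normal, $g'$ is bounded below and the errors are normal, then unlimited computation moves the critical dimension from $n^{1-1/(\alpha+\beta)}$ to $n^{1-1/(1+\beta)}$.

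Several ingredients are borrowed. Products of independent estimators in a Taylor expansion are used by Koltchinskii and Li (2023); we put them inside an estimating equation and iterate. The product form of the smoothing bias goes back to Donald and Newey (1994). The initial estimator is a variant of the Isotron of Kalai and Sastry (2009). The estimator in (iv) combines the identity of Brillinger (1982) with residual balancing (Athey, Imbens and Wager, 2018; Hirshberg and Wager, 2021). Designs that oscillate in a hidden direction come from Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021).

Section 2 describes the estimators and Section 3 states the results. Section 4 tabulates some critical dimensions. Sections 5 and 6 contain the proofs.

## 2 The estimation methods

We observe an i.i.d. sample of size $n$ from (1), with $p=\lfloor n^\rho\rfloor$ for a fixed $\rho\in(0,1)$, and
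$$\theta_0\in\Theta=\{\theta:\theta_1=1,\ |\theta|\le2\}.$$
The target is $v^\top\theta_0$, where $|v|=1$ and $v_1=0$. Write $\bar x=(x_2,\dots,x_p)^\top$. Vectors with first coordinate zero are identified with elements of $\mathbb R^{p-1}$.

A *block* is a set of $N=\lfloor n/\log n\rfloor$ observations not used before, and $\mathbb P$ denotes the average over the current block. Only a bounded number of blocks is used. The remaining $n\{1-o(1)\}$ observations form the *final block*.

Fix $A\ge2$, a small $\varsigma>0$ and integers $R,M$. Put $\ell=n^{-\varsigma}$. Let $\chi$ be a $C^\infty$ function with $0\le\chi\le1$, equal to one on $[-A,A]$ and zero outside $[-A-1,A+1]$. Let $b$ be the cardinal B-spline of degree $R+1$. For a bandwidth $h$, let $B(t)$ be the vector of those functions $h^{-1/2}b(t/h-j)$, $j\in\mathbb Z$, that are supported in $[-A-2,A+2]$.

Start from an initial estimator $\tilde\theta\in\Theta$ with error $O_P(n^{-\kappa_0})$. Choose a final bandwidth $n^{-\kappa}$ and set $h=n^{-\min(\kappa,\kappa_0/2)}$. Write $\tilde T=\tilde\theta^\top X$.

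**Step 1.** On one block, let $\bar Y_j$ be the mean response over $|\tilde T-j\ell|\le\ell^2$. Put
$$w(t)=\chi(t)\sum_j\frac{\bar Y_{j+1}-\bar Y_j}{\ell}\,b(t/\ell-j),\qquad F(t,x)=\begin{pmatrix}B(t)\\ w(t)\bar x\end{pmatrix}.$$
On another block compute $\hat\Sigma=\mathbb P\,F(\tilde T,X)F(\tilde T,X)^\top$. An empty mean is set to zero, and a singular $\hat\Sigma$ to the identity.

**Step 2.** Construct estimates $\eta=(c,\vartheta)$ of the spline coefficients and the index, level by level. The estimate of level 0 is $(0,\tilde\theta)$. Take $R$ estimates $\eta_j=(c_j,\vartheta_j)$, $0\le j<R$, of level $s$, computed from disjoint blocks. With $\delta_j=\vartheta_j-\tilde\theta$, define
$$\Phi(t;c)=F(t,X)\{\chi(t)Y-c^\top B(t)\},\qquad \psi=\sum_{l=0}^{R-1}\frac1{l!}\,\partial_t^l\Phi(\tilde T;c_0)\prod_{j=1}^l\delta_j^\top X .$$
Using a new block, the estimate of level $s+1$ is
$$\eta^+=(c_0,\vartheta_1)+\hat\Sigma^{-1}\mathbb P\psi. \tag{3}$$
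If $s+1\le M$, reset its index part to $\tilde\theta$.

**Step 3.** If $h>n^{-\kappa}$, replace $\tilde\theta$ by the projection on $\Theta$ of the index part of an estimate of level $2M$. Set $h:=\max\{h^{(1+\beta)/2},n^{-\kappa}\}$ and return to Step 1. If $h=n^{-\kappa}$, compute an estimate of level $2M+1$, using the final block in (3). Its index part is $\hat\theta$.

Because $\psi$ is affine in each $\eta_j$, no estimation error is multiplied by itself. This removes the usual bias of order $p/n$. The running time is polynomial in $n$. The number of blocks is a very large constant, so the construction serves to establish attainability and is not a practical recommendation.

**The balancing estimator.** Our second estimator has no restriction on computing time. Let $\phi$ be the $N(0,I_p)$ density and take $A=2$. At the final bandwidth, use $R$ estimates of level $2M$, from disjoint blocks, to form
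$$\hat m(x)=\sum_{l=0}^{R-1}\frac1{l!}\,c_0^\top B^{(l)}(\tilde\theta^\top x)\prod_{j=1}^l\delta_j^\top x .$$
Let $H(x)$ be the vector that stacks $1$, $x$ and $h^lB^{(l)}(\tilde\theta^\top x)$ for $0\le l<R$. Let $\mathcal S$ consist of all sets
$$\{x:v_j^\top x\in I_j,\ 0\le j\le R+1\},$$
where the $v_j$ are arbitrary vectors, $I_0$ is a union of at most $\lceil1/h\rceil$ intervals, and the other $I_j$ are intervals. Choose weights $\omega_i\in[0,2]$ on the final block to minimize
$$\operatorname{disc}(\omega)=\sup_{S\in\mathcal S}\Big|\int_SH\,dD_\omega\Big|,\qquad\text{where }\int f\,dD_\omega=\mathbb P(\omega f)-\int f\phi .$$
Fix a nonzero $C^\infty$ function $\chi_0\ge0$ supported in $[-1,1]$. For $a\in\mathbb R^p$ put
$$S_a(x)=\chi_0(\tilde\theta^\top x)a^\top x-\chi_0'(\tilde\theta^\top x)a^\top\tilde\theta,\qquad \hat\mu_a=\int S_a\hat m\,\phi+\mathbb P\{\omega S_a(Y-\hat m)\}.$$
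The balancing estimator of $v^\top\theta_0$ is $\hat\mu_v/\hat\mu_{\mathbf e_1}$, where $\mathbf e_1$ is the first coordinate vector.

## 3 Main Results

For $s>0$, the $C^s$ norm is the maximum of the sup norms of the derivatives of order less than $s$ and the Hölder seminorm, with exponent $s-\lceil s\rceil+1$, of the last of them. Put $T=\theta_0^\top X$ and $\nu(t)=E(X|T=t)$. The constants $L$ and $L_a$, $a>0$, below do not depend on $n$. Stochastic orders are uniform over the distributions satisfying the stated conditions.

**(C1)** [Initial estimator] There is a polynomial-time estimator, based on one block, with error $O_P(n^{-\kappa_0})$ for some $\kappa_0>0$.

**(C2)** [Design] For unit vectors $u$, $Ee^{|u^\top X|}\le L$. For $\theta\in\Theta$ and $|t|\le a$, the density of $\theta^\top X$ at $t$ lies in $[1/L_a,L_a]$, and $E(e^{|u^\top X|}\mid\theta^\top X=t)\le L_a$. If also $u_1=0$, then $\operatorname{Var}(u^\top X\mid\theta^\top X=t)\ge1/L_a$.

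**(C3)** [Smoothness] For some $\beta>1$, $|g(0)|\le L$, $\|g'\|_{C^{\beta-1}}\le L$ and $\int_{-1}^1g'^2\ge1/L$. If $\alpha>0$, then $\|u^\top\nu\|_{C^\alpha[-a,a]}\le L_a$ for unit vectors $u$. If $\alpha=0$, nothing further is assumed about $\nu$.

**(C4)** [Errors] The error is independent of $X$, with mean zero, variance $\sigma^2\ge1/L$ and $E\varepsilon^4\le L$.

**(C5)** [Tuning] $0<\kappa<(1-\rho)/2$, and $\varsigma$ is sufficiently small in terms of $\alpha,\beta,\rho,\kappa,\kappa_0$. Also $R\ge\max(\alpha,\beta,2/\varsigma)$ and $M\varsigma\min(1,\beta-1)\ge1$.

Condition (C2) requires no symmetry and allows discrete components. Smoothness of $\nu$ is needed only at the true index. The exponents $\alpha$ and $\beta$ are taken as known.

**Theorem 3.1 (Rate in polynomial time)** *Under (C1)–(C5), with $h=n^{-\kappa}$,*
$$v^\top(\hat\theta-\theta_0)=O_P(n^{-1/2}+n^{\alpha\varsigma}h^{\alpha+\beta}).$$
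*Hence, for every $\epsilon>0$, the rate $n^{-1/2}+n^\epsilon(p/n)^{(\alpha+\beta)/2}$ is attainable in polynomial time. If $g'\ge1/L$, then (C1) follows from (C2)–(C4).*

Let $\mathcal I=E\{g'(T)^2\operatorname{Cov}(\bar X|T)\}$. With normal errors, $\sigma^2v^\top\mathcal I^{-1}v$ is the classical semiparametric variance bound in our normalization. On the final block define
$$s_n^2=\sigma^2\,\mathbb P\{(0,v^\top)\hat\Sigma^{-1}F(\tilde T,X)\chi(\tilde T)\}^2 .$$

**Theorem 3.2 (Efficiency)** *Suppose (C1)–(C5) hold and $\kappa>1/(2\alpha+2\beta)$. Then*
$$\sqrt n\,v^\top(\hat\theta-\theta_0)/s_n\xrightarrow{\mathcal L}N(0,1).$$
*For every $\epsilon>0$ and all sufficiently large $A$, we have $s_n^2\le(1+\epsilon)\sigma^2v^\top\mathcal I^{-1}v$ with probability tending to one.*

The two restrictions on $\kappa$ form the window (2), which is nonempty exactly when $\rho<1-1/(\alpha+\beta)$. The usual bandwidth for the link, $n^{-1/(2\beta+1)}$, lies in it exactly when $\alpha>1/2$ and $\rho<(2\beta-1)/(2\beta+1)$. For $\alpha\le1/2$, every bandwidth in the window under-smooths. For $\rho\ge(2\beta-1)/(2\beta+1)$, every bandwidth in it over-smooths.

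For the optimality results, let $\mathcal P(\alpha,\beta)$ be the set of models (1) with $\theta_0\in\Theta$ such that:

- $\varepsilon\sim N(0,1)$ is independent of $X$;
- $|g(0)|\le1$, $g'\ge1/2$ and $\|g'\|_{C^{\beta-1}}\le2$;
- $X$ has a density $q$ with $1/2\le q/\phi\le2$;
- if $\alpha>0$, the function $u^\top\{\nu(t)-t\theta_0/|\theta_0|^2\}$ has $C^\alpha$ norm at most one for each unit vector $u$.

Comparison with the normal law shows that (C2)–(C4) hold on this class. Hence so does (C1).

**Theorem 3.3 (Rate with unlimited computation)** *Let $\beta>1$ and $\epsilon>0$. Tune as in (C5), with $\alpha=0$ and $\kappa$ close enough to $(1-\rho)/2$. Then, uniformly over $\mathcal P(0,\beta)$,*
$$\hat\mu_v/\hat\mu_{\mathbf e_1}-v^\top\theta_0=O_P\{n^{-1/2}+n^\epsilon(p/n)^{(\beta+1)/2}\}.$$

The computational lower bound uses the hardness of continuous learning with errors. As is usual for this problem, algorithms may perform real arithmetic and draw random variables.

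**(H)** Fix any $\varsigma\in(0,1)$ and let $m=\lfloor n^\varsigma\rfloor$. Let $z$ be uniform on the unit sphere of $\mathbb R^m$, and let $y_i\sim N(0,I_m)$ and $e_i\sim N(0,1)$, all independent. Consider the pairs
$$\big(y_i,\ 6\sqrt m\,z^\top y_i+n^{-2}e_i\bmod2\pi\big),\qquad i\le3n.$$
Every polynomial-time test has advantage $o(1)$ in distinguishing them from pairs whose second entries are independent and uniform on $[0,2\pi)$.

In the normalization of Bruna et al. (2021), the frequency in (H) exceeds $2\sqrt m$ and the noise is inverse polynomial in $m$. For such parameters they show that an efficient distinguisher gives efficient quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. See also Gupte, Vafa and Vaikuntanathan (2022).

**Theorem 3.4 (Lower bounds)** *Let $\alpha\ge0$, $\beta>1$ and $\epsilon>0$. There is $c>0$ such that a sequence of estimators $\hat t_n$ of the second coordinate $\theta_{0,2}$ satisfies*
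$$\liminf_{n\to\infty}\ \sup_{\mathcal P(\alpha,\beta)}P\big\{|\hat t_n-\theta_{0,2}|\ge cn^{-1/2}+n^{-\epsilon}(p/n)^{(\beta+\alpha^*)/2}\big\}\ge\tfrac14$$
*in each of the following cases:*

*(a) the estimators are arbitrary and $\alpha^*=\max(\alpha,1)$;*

*(b) the estimators run in polynomial time, (H) holds and $\alpha^*=\alpha$.*

Since $\mathcal P(\alpha,\beta)\subset\mathcal P(0,\beta)$, Theorems 3.1, 3.3 and 3.4 give the two rates stated in the abstract. They also give the following.

**Corollary 3.5 (Critical dimensions)** *For $\alpha\ge0$ and $\beta>1$, put*
$$\rho_{\rm stat}=1-\frac1{\beta+\max(\alpha,1)},\qquad\rho_{\rm comp}=1-\frac1{\alpha+\beta}.$$
*Uniform root-$n$ estimation of $\theta_{0,2}$ over $\mathcal P(\alpha,\beta)$ is possible if $\rho<\rho_{\rm stat}$ and impossible if $\rho>\rho_{\rm stat}$. It is possible in polynomial time if $\rho<\rho_{\rm comp}$ and, under (H), impossible in polynomial time if $\rho>\rho_{\rm comp}$.*

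The boundary values of $\rho$ are not covered. Between the two thresholds we prove the root-$n$ rate, but not attainment of the variance bound.

The lower bounds rest on a simple mechanism. The link and the design can oscillate together along $\theta_0$, at a wavelength shorter than the accuracy $(p/n)^{1/2}$ with which the index is known. The product of the two oscillations then imitates the effect of an irrelevant covariate. To hide the design oscillation from all tests, we keep its amplitude below $(p/n)^{1/2}$. Against polynomial-time tests, only its smoothness limits the amplitude. The two limits agree at $\alpha=1$.

## 4 Numerical Illustration

Table 1 evaluates Corollary 3.5; it is not based on simulation. The last column has the orders of smoothness assumed by Xia, Härdle and Linton (2009).

Table 1. Critical exponents of the dimension.

| $(\alpha,\beta)$ | $(0,2)$ | $(1/2,2)$ | $(1,2)$ | $(3,2)$ | $(0,6)$ | $(6,6)$ |
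|---|---|---|---|---|---|---|
| $\rho_{\rm comp}$ | 1/2 | 3/5 | 2/3 | 4/5 | 5/6 | 11/12 |
| $\rho_{\rm stat}$ | 2/3 | 2/3 | 2/3 | 4/5 | 6/7 | 11/12 |

## 5 Proof of Theorems

Positive constants $C,c$ may depend on the fixed parameters, but not on $n$. Put
$$\tau=h\ell,\qquad\lambda=\ell^{\min(1,\beta-1)},\qquad\gamma_n=h^\beta(h/\ell)^\alpha .$$
For small $\varsigma$ and large $n$, each of the finitely many bandwidths used satisfies
$$\sqrt{p/N}=o(\tau),\quad h+h^{\beta-1}\le\ell,\quad N\ell^7\to\infty,\quad(p+h^{-1})n^{-1}\log^4n\le\ell^3 . \tag{4}$$
In particular $\gamma_n\le h^\beta\le\tau$. By (C5), $\lambda^M\le1/n$ and $\ell^Rh^{-1/2}\le1/n$.

**Lemma 5.1 (Initial estimator)** *Under (C2)–(C4) and $g'\ge1/L$, condition (C1) holds for every $\kappa_0<(1-\rho)/4$.*

In Lemmas 5.2–5.5 we assume (C2)–(C5) and condition on $\tilde\theta$, with $|\tilde\theta-\theta_0|\le\tau$. Write $F=F(\tilde T,X)$ and $\Sigma=E(FF^\top|w)$.

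**Lemma 5.2 (Denominator)** *With probability tending to one,*
$$\|w-\chi g'\|_\infty\le C\lambda,\quad\|w^{(l)}\|_\infty\le C\ell^{-l}\ \ (l\le R),\quad cI\le\Sigma\le CI,\quad\|\hat\Sigma-\Sigma\|\le\ell .$$

From now on we also condition on $w$ and $\hat\Sigma$ satisfying these bounds. Estimates computed from disjoint blocks are then independent. Let $c^\circ$ minimize $E\{(\chi g)(T)-c^\top B(T)\}^2$, and put
$$G=c^{\circ\top}B,\qquad r=\chi g-G,\qquad\eta^\circ=(c^\circ,\theta_0).$$

**Lemma 5.3 (Link function)** *We have $\|r\|_\infty\le Ch^\beta$, $\|r'\|_\infty\le Ch^{\beta-1}$ and $\|G^{(l)}\|_\infty\le Ch^{1-l}$ for $1\le l\le R$. Moreover $|E\Phi(T;c^\circ)|\le C\gamma_n$.*

For a random vector $V$, let $\|V\|_{(k)}^2=\sup E|UV|^2$, the supremum being over nonrandom matrices $U$ with $k$ rows and $\|U\|\le1$. The case $k=1$ measures the error in one direction. The case $k=p$ controls the error of the whole index.

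**Lemma 5.4 (One update)** *Let $\eta_0,\dots,\eta_{R-1}$ be i.i.d. with $E|\delta_j|^2\le C\tau^2$, and put $d_k=\|\eta_0-\eta^\circ\|_{(k)}$ for $1\le k\le p$. Let $\bar\psi=E(\psi|\eta_0,\dots,\eta_{R-1})$. If (3) uses $N'\ge N$ observations, then*
$$\|\eta^+-\eta^\circ-\hat\Sigma^{-1}(\mathbb P\psi-\bar\psi)\|_{(k)}\le C(\lambda d_k+\gamma_n+1/n), \tag{5}$$
$$\|\psi-F\chi(\tilde T)\varepsilon\|_{(1)}\le C(\ell+d_1/h), \tag{6}$$
$$\|\eta^+-\eta^\circ\|_{(k)}\le C\big(\lambda d_k+\sqrt{k/N'}+\gamma_n\big). \tag{7}$$

**Lemma 5.5 (Balancing)** *Let the model belong to $\mathcal P(0,\beta)$. Let $f(x)=\prod_{j=0}^{R+1}f_j(v_j^\top x)$ be independent of the final block. Suppose $f_0$ is continuous, with $|f_0|\le C$ and total variation at most $C/h$. Suppose each other $f_j$ either has bounded sup norm and total variation, or is the identity with $|v_j|=O_P(1)$. Then the minimizing weights satisfy*
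$$\Big|\int fH\,dD_\omega\Big|=O_P(\zeta_n),\qquad\zeta_n=\{(p+h^{-1})/n\}^{1/2}(\log n)^{R+2}.$$

**Proof of Theorem 3.1** Consider one pass through Steps 1 and 2, and let $d_k(s)$ be the value of $d_k$ at level $s$. Initially $d_p(0)\le C$. Up to level $M$ we have $\delta_j=0$, so Lemma 5.4 applies. Resetting the index adds at most $\tau$ to the error. Thus $d_p(s+1)\le C\{\lambda d_p(s)+\tau\}$, and $d_p(M)\le C\tau$.

At later levels, $d_p(s)\le C\tau$ implies $E|\delta_j|^2\le C\tau^2$, and (7) then gives $d_p(s+1)\le C\tau$. The number of levels is fixed, so the constants stay bounded. Applying (7) $M$ more times gives
$$d_k(2M)\le C\big(\sqrt{k/N}+\gamma_n\big),\qquad1\le k\le p. \tag{8}$$

With $k=p$, the new $\tilde\theta$ in Step 3 has error $O_P(\sqrt{p/N}+h^\beta)$. For small $\varsigma$, this is of smaller order than the value of $\tau$ at the next bandwidth. Condition (C1) gives the same conclusion for the first pass. By induction, our conditioning events have probability tending to one at every pass.

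At the final bandwidth, apply (7) with $k=1$ and $N'\sim n$, and use $\lambda N^{-1/2}=o(n^{-1/2})$. This proves the first assertion. The second follows by taking $\kappa$ near $(1-\rho)/2$ and $\varsigma$ small. The third is Lemma 5.1. ■

**Proof of Theorem 3.2** For small $\varsigma$, $\gamma_n=o(n^{-1/2})$. Let $u=(0,v^\top)^\top$. By (5), (6) and (8),
$$v^\top(\hat\theta-\theta_0)=\mathbb P\{u^\top\hat\Sigma^{-1}F\chi(\tilde T)\varepsilon\}+o_P(n^{-1/2}).$$
The index part $v'$ of $\hat\Sigma^{-1}u$ satisfies $v^\top v'=u^\top\hat\Sigma^{-1}u\ge c$. So the variance of a summand is at least
$$\sigma^2E\{\chi^2(\tilde T)w^2(\tilde T)\operatorname{Var}(v'^\top X|\tilde T)\}\ge c.$$
Its fourth moment is $O(1/h)=o(n)$. Lyapunov's theorem and Chebyshev's inequality give the normal limit with standardization $s_n$. They also give $s_n^2\le\sigma^2u^\top\Sigma^{-1}u+o_P(1)$.

Let $F^\circ=(B(T)^\top,(\chi g')(T)\bar X^\top)^\top$ and $\Sigma^\circ=EF^\circ F^{\circ\top}$. Expand $B(T)$ about $\tilde T$, with remainder of order $R$. By (C2) and (S1) of Section 6,
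$$\|B(T)-B(\tilde T)\|_{(1)}\le C(\ell+\ell^Rh^{-1/2}).$$
With Lemma 5.2 and (C3), this gives $\|\Sigma-\Sigma^\circ\|\to0$.

The Schur complement of the spline block of $\Sigma^\circ$ is a residual covariance after projection on functions of $T$. It is therefore at least
$$\mathcal I_A=E\{(\chi g')^2(T)\operatorname{Cov}(\bar X|T)\}.$$
Hence $u^\top\Sigma^{-1}u\le v^\top\mathcal I_A^{-1}v+o(1)$. Finally, $cI\le\mathcal I\le CI$ and $\|\mathcal I-\mathcal I_A\|\le CP(|T|>A)^{1/2}$, with constants independent of $A$. The last bound tends to zero uniformly as $A\to\infty$. ■

**Proof of Theorem 3.3** Gaussian integration by parts gives
$$\mu_a:=\int S_a(x)g(\theta_0^\top x)\phi(x)\,dx=a^\top\theta_0\int\chi_0(\tilde\theta^\top x)g'(\theta_0^\top x)\phi(x)\,dx .$$
The last integral is at least $c$, and $\mu_v/\mu_{\mathbf e_1}=v^\top\theta_0$. So it suffices to bound, for $a\in\{v,\mathbf e_1\}$,
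$$\hat\mu_a-\mu_a=\mathbb P(\omega S_a\varepsilon)+\int S_a\{g(\theta_0^\top x)-\hat m\}\,dD_\omega .$$
The first term is $O_P(n^{-1/2})$, because the weights are bounded and do not use the responses of the final block.

Let $m^\circ$ be $\hat m$ with every $\eta_j$ replaced by $\eta^\circ$. With $t=\theta_0^\top x$,
$$g(t)-\hat m=\{1-\chi(t)\}g(t)+\{G(t)-m^\circ\}+r(t)+(m^\circ-\hat m).$$
On the support of $S_a$, the first term vanishes unless $|(\theta_0-\tilde\theta)^\top x|\ge1$. The second is a Taylor remainder, with $L^2(\phi)$ norm $O(\ell^R)$. Since $E\int|f|\,d|D_\omega|\le C\int|f|\phi$, these two terms contribute $O_P(1/n)$. Lemmas 5.3 and 5.5, with $f_0=h^{-\beta}r$, bound the contribution of the third by $O_P(\zeta_nh^\beta)$.

For the last term, replace $\eta_0,\eta_1,\dots$ by $\eta^\circ$ in that order. This gives
$$\int S_a(\hat m-m^\circ)\,dD_\omega=V_0^\top(c_0-c^\circ)+\sum_{j\ge1}V_j^\top(\vartheta_j-\theta_0),$$
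where
$$V_0=\sum_{l<R}\frac1{l!}\int S_a\,h^lB^{(l)}(\tilde\theta^\top x)\prod_{i=1}^l\frac{\delta_i^\top x}h\,dD_\omega,$$
$$V_j=\sum_{j\le l<R}\frac1{l!}\int S_a\,h^{l-1}G^{(l)}(\tilde\theta^\top x)\,x\prod_{1\le i\le l,\ i\ne j}\frac{\delta_i^\top x}h\,dD_\omega .$$
In $V_j$, the vector $\delta_i$ stands for $\theta_0-\tilde\theta$ when $i<j$. Lemmas 5.3 and 5.5 give $|V_j|=O_P(\zeta_n)$ for every $j\ge0$. Since $V_j$ is independent of $\eta_j$, (8) bounds each inner product by $O_P\{\zeta_n(N^{-1/2}+h^\beta)\}$.

Now $\zeta_n$ and $h^{\beta-1/2}$ tend to zero at polynomial rates. The total error is therefore
$$O_P\{n^{-1/2}+(p/n)^{1/2}h^\beta(\log n)^{R+2}\}.$$
Take $\kappa$ close to $(1-\rho)/2$. ■

**Construction for Theorem 3.4.** Write $X=(X_1,Z,W)$ with $W\in\mathbb R^d$, $d=p-2$. For a small $\varsigma\in(0,\rho)$ put
$$K=n^\varsigma(n/p)^{1/2},\qquad a_1=\frac{K^{-\beta}}{\log n},\qquad a_2=\frac{K^{-\alpha^*}}{\log^2n},\qquad g(t)=t+a_1\cos(Kt).$$
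Fix an integer $J$ with $na_1^{J+1}\to0$. Let $\mathsf T_j$ be the Chebyshev polynomials, let $U_0$ be uniform on $[0,2\pi)$, and let $[z]$ denote $z$ clipped to $[-\log n,\log n]$. Define $\Gamma_0\equiv1$ and
$$\Gamma_1(u,z)=1+2\sum_{j=1}^JE\,\mathsf T_j(\cos U_0+a_2[z])\,\cos(ju).$$
Each coefficient is a polynomial in $a_2[z]$ that vanishes at zero. Hence $|\Gamma_1-1|\le Ca_2\log n=o(1)$.

Under hypothesis $i\in\{0,1\}$, the link is $g$ and the index is $\theta_0=(1,t_i,\xi)$, where $t_0=a_1a_2$ and $t_1=0$. The design density is proportional to
$$\phi(x)\,\Gamma_i(K\theta_0^\top x,z).$$
Integration over $x_1$ shows that the normalizing constant is $1+O(e^{-K^2/2})$. We put a prior on $\xi$ by setting $\xi=\xi'+\xi''$, with $\xi',\xi''$ independent $N(0,s^2I_d)$ and $s^2=1/(12n)$.

With prior probability tending to one, these models belong to $\mathcal P(\alpha,\beta)$. Indeed, $|\xi|\to0$ in probability and $\|g'-1\|_{C^{\beta-1}}\le Ca_1K^\beta\to0$. Under hypothesis 0 the design is normal. Under hypothesis 1, the function $\nu$ differs from its Gaussian value only in the coordinate
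$$E(Z|T=t)=\frac{\int z\,\Gamma_1(Kt,z)e^{-z^2/2}dz}{\int\Gamma_1(Kt,z)e^{-z^2/2}dz}.$$
For $\alpha>0$ its $C^\alpha$ norm is at most $Ca_2K^\alpha\log n\to0$.

Let $P_i$ be the joint law of $\xi'$ and $n$ pairs $(X,V)$ that are i.i.d. given $(\xi',\xi'')$. Here $X$ has the design density above, and
$$V=t_iZ+a_1\cos(K\theta_0^\top X)+\varepsilon',$$
with independent $\varepsilon'\sim N(0,1/2)$. Let $Q_i$ be the corresponding law when the phase is unrelated to the index. That is, the pairs are i.i.d. and independent of $\xi'$, the vector $(X,U)$ has density $\phi(x)\Gamma_i(u,z)/(2\pi)$, and $V=t_iZ+a_1\cos U+\varepsilon'$.

**Lemma 5.6 (Hidden phase)** *(i) $\operatorname{TV}(Q_0,Q_1)\to0$. (ii) If $\alpha^*\ge1$, then $\operatorname{TV}(P_i,Q_i)\to0$ for $i=0,1$. (iii) Under (H), for any $\alpha^*\ge0$ and $i=0,1$, every polynomial-time test has advantage $o(1)$ between $P_i$ and $Q_i$.*

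**Proof of Theorem 3.4** We show that one polynomial-time map turns $P_i$ into a sample from hypothesis $i$, for both values of $i$. Let $\mathbf X_1$, $\mathbf V$ and $\mathbf W$ stack the $n$ observations. By (9) below and $EWW^\top\le2I$, we have $\|\mathbf W\|^2\le3n$ with probability tending to one. On this event put
$$\mathbf Y=\mathbf X_1+\mathbf V+2\mathbf W\xi'+\mathbf e,\qquad\mathbf e\sim N\big(0,\tfrac12I_n-2s^2\mathbf W\mathbf W^\top\big).$$
Now $2\xi'=\xi+(\xi'-\xi'')$, and $\xi'-\xi''\sim N(0,2s^2I_d)$ is independent of $\xi$. The law of the pairs $(X,V)$ depends on $(\xi',\xi'')$ only through $\xi$. Hence, given $\xi$ and these pairs,
$$\mathbf W(\xi'-\xi'')+\mathbf e\sim N(0,I_n/2).$$
So $\mathbf Y$ has entries $g(\theta_0^\top X)+\varepsilon$ with independent standard normal errors.

Apply $\hat t_n$ to the resulting sample, and decide for whichever of $t_0,t_1$ is nearer. In either case (a) or case (b), Lemma 5.6 shows that the two error probabilities sum to $1-o(1)$. Thus, for some member of $\mathcal P(\alpha,\beta)$, the estimation error is at least
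$$\frac{a_1a_2}2=\frac{n^{-\varsigma(\beta+\alpha^*)}}{2\log^3n}\,(p/n)^{(\beta+\alpha^*)/2}$$
with probability at least $1/2-o(1)$. For small $\varsigma$ this exceeds $2n^{-\epsilon}(p/n)^{(\beta+\alpha^*)/2}$.

For the other term, take $g(t)=t$, a normal design, and $\theta_{0,2}\in\{0,4cn^{-1/2}\}$. The Kullback–Leibler divergence between the two samples is $8c^2$. For small $c$, the error is therefore at least $2cn^{-1/2}$ with probability at least $1/3$ under one of them. For each $n$, use the larger of the two bounds. ■

## 6 Proofs of the Lemmas

We use the following standard properties of splines (de Boor, 2001).

**(S1)** $\|c^\top B\|_2\asymp|c|$. For $l\le R$ and $q\in\{2,\infty\}$, $\|c^\top B^{(l)}\|_q\le Ch^{-l}\|c^\top B\|_q$. For $1\le l\le R$, $\|c^\top B^{(l)}\|_\infty\le Ch^{1-l}\|c^\top B'\|_\infty$. Also $|B(t)|\le Ch^{-1/2}$.

**(S2)** Let $f\in C^s$, $0<s\le R$, be supported in $[-A-1,A+1]$. There is a spline $Qf$ in the span of $B$ with $\|f-Qf\|_\infty\le Ch^s\|f\|_{C^s}$. If $s>1$, also $\|(f-Qf)'\|_\infty\le Ch^{s-1}\|f\|_{C^s}$.

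We also use the following form of the inequality of Rudelson (1999). For i.i.d. vectors $F_1,\dots,F_N\in\mathbb R^D$ with second moment matrix $\Sigma$,
$$E\Big\|\frac1N\sum_iF_iF_i^\top-\Sigma\Big\|\le C\big(\sqrt{\|\Sigma\|\mu}+\mu\big),\qquad\mu=\frac{\log(2D)}N\,E\max_i|F_i|^2 . \tag{9}$$

**Proof of Lemma 5.1** Put $h_0=(p/n)^{1/2}$. For $\vartheta\in\Theta$ and two independent observations, let
$$D(\vartheta)=h_0^{-1}\,1\{|\vartheta^\top X|\le1,\ |\vartheta^\top(X-X')|\le h_0\}\,(X-X')(Y-Y').$$
The indicator has expectation of order $h_0$. Condition on $\vartheta^\top X$ and $\vartheta^\top X'$. We have $(T-T')\{g(T)-g(T')\}\ge(T-T')^2/L$. Where the indicator is nonzero, (C2) gives $\operatorname{Var}(T|\vartheta^\top X)\ge c|\theta_0-\vartheta|^2$. Therefore
$$E\,\theta_0^\top D(\vartheta)\ge c|\theta_0-\vartheta|^2,\qquad|E\,\vartheta^\top D(\vartheta)|\le Ch_0,\qquad E|D(\vartheta)|^2\le Cp/h_0 .$$
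Starting at $\mathbf e_1$, repeatedly replace $\vartheta$ by the projection of $\vartheta+\gamma D(\vartheta)$ on the convex set $\Theta$. Use a new pair each time, and take $\gamma=N^{-1}\log^2n$. The mean squared errors $m_j$ satisfy
$$m_{j+1}\le(1-2c\gamma)m_j+C\gamma h_0+C\gamma^2p/h_0 .$$
After $\lfloor N/2\rfloor$ steps, the mean squared error is $O(h_0\log^3n)$. ■

**Proof of Lemma 5.2** There are $O(1/\ell)$ relevant bins. With probability tending to one, each contains at least $cN\ell^2$ points. Within bin $j$, the response has bounded variance and mean $g(j\ell)+O(\ell^2+\tau)$, and $\tau\le\ell^2$. By Chebyshev's inequality, $\max_j|\bar Y_j-g(j\ell)|\le C\ell^2$ except with probability $O\{1/(N\ell^7)\}+o(1)$.

The difference quotients are then $g'(j\ell)+O(\lambda)$. The bounds on $w$ follow because the translates of $b$ form a partition of unity.

Let $u=(e,v)$, where $e$ is the spline part. Then (C2) and (S1) give $E(u^\top F)^2\le C|u|^2$. Conversely,
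$$E(u^\top F)^2\ge E\{w^2(\tilde T)\operatorname{Var}(v^\top X|\tilde T)\}\ge c|v|^2,$$
and $c|e|\le\{E(u^\top F)^2\}^{1/2}+C|v|$. Hence $\Sigma\ge cI$.

Finally, $E\max_i|F_i|^2\le C(h^{-1}+p\log^2n)$. By (4) and (9), $E\|\hat\Sigma-\Sigma\|\le C\ell^{3/2}$. ■

**Proof of Lemma 5.3** The matrix $EB(T)B(T)^\top$ is banded, with eigenvalues in $[c,C]$. The entries of its inverse therefore decay geometrically away from the diagonal, uniformly in $h$ (Demko, Moss and Smith, 1984). It follows that the weighted least squares projection on the splines is bounded in sup norm.

Applying this projection to $\chi g-Q(\chi g)$ gives $\|G-Q(\chi g)\|_\infty\le Ch^\beta$. The bounds on $r$, $r'$ and $G^{(l)}$ now follow from (S1) and (S2).

The spline block of $E\Phi(T;c^\circ)$ is $EB(T)r(T)=0$. In a unit direction $v$, the other block is $Ef(T)r(T)$, where $f=w\,v^\top\nu$. If $\alpha=0$, then $f$ is bounded by (C2), and this is $O(h^\beta)$. If $\alpha>0$, then $\|f\|_{C^\alpha}\le C\ell^{-\alpha}$, and
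$$|Ef(T)r(T)|=|E(f-Qf)(T)\,r(T)|\le C(h/\ell)^\alpha h^\beta .\qquad■$$

**Proof of Lemma 5.4** For a unit vector $u=(e,v)$, put $f_i(t)=h^i\{|e^\top B^{(i)}(t)|+|w^{(i)}(t)|\}$. For $i\le R$, this function is supported in $[-A-2,A+2]$, with $\|f_i\|_2\le C$ and $\|f_i\|_\infty\le Ch^{-1/2}$. Also
$$\begin{aligned}|\partial_t^iu^\top F(t,X)|&\le h^{-i}f_i(t)(1+|v^\top X|),\\ |\partial_t^i\{\chi(t)Y-c^\top B(t)\}|&\le Ch^{-i}(|Y|+\|c^\top B\|_\infty).\end{aligned} \tag{10}$$
We bound expectations by Leibniz's rule, conditioning first on $\tilde T$. By (C2), the conditional moments of a product of linear forms in $X$ are then bounded in terms of the product of their norms.

*Second moments.* Given the $\eta_j$, the $l$th term of $u^\top\psi$ has second moment at most
$$C(1+\|c_0^\top B\|_\infty^2)\prod_{j=1}^l|\delta_j|^2/h^2 .$$
There are $O(1/h)$ spline coefficients, so
$$E\|(c_0-c^\circ)^\top B\|_\infty^2\le Ch^{-1}E|c_0-c^\circ|^2\le Cd_1^2/h^2.$$
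By independence, the terms with $l\ge1$ have total $L^2$ norm at most $C\ell(1+d_1/h)$. The term with $l=0$ differs from $u^\top F\chi(\tilde T)\varepsilon$ by $u^\top F\{\chi(\tilde T)g(T)-c_0^\top B(\tilde T)\}$. This has $L^2$ norm at most $C(\tau+h^\beta+d_1/h)$, which proves (6).

*The mean at $\eta^\circ$.* If every $\eta_j$ equals $\eta^\circ$, then $\psi$ is the Taylor polynomial of $\Phi(\cdot\,;c^\circ)$ about $\tilde T$, evaluated at $T$. By (10), the remainder has mean $O(\ell^Rh^{-1/2})$ in each unit direction. By Lemma 5.3, the corresponding value $\bar\psi^\circ$ of $\bar\psi$ satisfies $|\bar\psi^\circ|\le C(\gamma_n+1/n)$.

*The mean at general arguments.* Replace $\eta_0,\eta_1,\dots$ by $\eta^\circ$ in that order. Since $\bar\psi$ is affine in each argument,
$$\bar\psi=\bar\psi^\circ+D_0(c_0-c^\circ)+\sum_{j\ge1}D_j(\vartheta_j-\theta_0),$$
where the matrix $D_j$ depends only on the $\eta_i$ with $i>j$. Put $\Pi_j=\prod_{i>j}(1+|\delta_i|/\tau)$, so that $E\Pi_j^2\le C$.

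In $D_0$, the term with $l=0$ is $-EFB(\tilde T)^\top$. By (10), (S1) and the Cauchy–Schwarz inequality in $t$, a term with $l\ge1$ has norm at most $C\prod_{i=1}^l(|\delta_i|/h)\le C\ell\Pi_0$.

In $D_j$ with $j\ge1$, the spline coefficient is $c^\circ$, and $Y$ may be replaced by $g(T)$. Let $\Delta(t)=\chi(t)g(T)-G(t)$. Lemma 5.3 gives
$$|\Delta(\tilde T)|+|\Delta'(\tilde T)+(\chi g')(\tilde T)|\,h\le C(|T-\tilde T|+h^\beta),$$
and $|\Delta^{(i)}(\tilde T)|\le Ch^{1-i}(1+|T|)$ for $i\ge1$. The term with $l=1$ occurs only in $D_1$. It equals
$$E\{\partial_tF(\tilde T,X)\Delta(\tilde T)+F\Delta'(\tilde T)\}\bar X^\top=-EFw(\tilde T)\bar X^\top+O(\lambda)$$
in operator norm, because $(\tau+h^\beta)/h\le2\ell$ and $\|w-\chi g'\|_\infty\le C\lambda$. A term with $l\ge2$ is bounded by $Ch^{1-l}$ times a product of $l-1$ factors. Each factor is either $|\theta_0-\tilde\theta|$ or $|\delta_i|$ for a distinct $i>j$. Such a term therefore has norm at most $C\ell\Pi_j$.

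The two leading terms together contribute $-\Sigma\,(c_0-c^\circ,\vartheta_1-\theta_0)$ to $\bar\psi$. Substitute in (3) and use $\|I-\hat\Sigma^{-1}\Sigma\|\le C\ell$. We obtain
$$\eta^+-\eta^\circ-\hat\Sigma^{-1}(\mathbb P\psi-\bar\psi)=\hat\Sigma^{-1}\bar\psi^\circ+\sum_{j\ge0}E_j(\eta_j-\eta^\circ),$$
where the matrix $E_j$ is independent of $\eta_j$ and $\|E_j\|\le C\lambda\Pi_j$. Conditioning on $E_j$ shows that $\|E_j(\eta_j-\eta^\circ)\|_{(k)}\le C\lambda d_k$. This proves (5).

By (6), the centred average in (5) has $\|\cdot\|_{(k)}$ norm at most $C\sqrt{k/N'}(1+d_1/h)$. Since $\sqrt{k/N'}/h\le\ell$ and $d_1\le d_k$, (7) follows. ■

**Proof of Lemma 5.5** The weights $\omega_i^*=\phi(X_i)/q(X_i)$ are feasible, and make $\int_SH\,dD_{\omega^*}$ a centred average.

The order of the points $v^\top X_i$ is determined by the position of $v$ relative to at most $n^2$ hyperplanes in $\mathbb R^p$. So there are at most $n^{Cp}$ orders. Given the order, a union of $k$ intervals selects at most $(n+1)^{2k}$ subsets. Thus $\mathcal S$ has at most $n^{C(p+1/h)}$ traces on the final block.

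Symmetrize with standard normal multipliers and condition on the covariates. For each trace we obtain a normal vector of dimension $O(p+1/h)$, with covariance at most $C\Lambda I/n$, where $\Lambda=\|\mathbb PHH^\top\|$. Gaussian concentration and a union bound show that the expected maximum norm is at most $C\{\Lambda(p+1/h)\log n/n\}^{1/2}$. By (S1) and (9), $E\Lambda\le C$. Therefore
$$\operatorname{disc}(\omega)\le\operatorname{disc}(\omega^*)=O_P\big[\{(p+1/h)\log n/n\}^{1/2}\big].$$

Now rescale the linear factors of $f$ to have unit $v_j$, and clip them at $\pm\log n$. With probability tending to one, this changes no value on the final block. It changes $\int fH\phi$ by $o(1/n)$. Each factor with $j\ge1$ is then a signed mixture of indicators of intervals, with total mass $O(\log n)$.

For $f_0$, write $f_0=-C+\int_{-C}^C1\{f_0>y\}\,dy$. The set $\{f_0>y\}$ is a union of $k(y)$ intervals, and $\int k(y)\,dy=O(1/h)$ by the bound on the total variation. Split this set into $\lceil hk(y)\rceil$ sets, each with at most $\lceil1/h\rceil$ intervals. This expresses $f_0$ as a signed mixture of indicators of such sets, with bounded mass.

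Hence the clipped $f$ is a signed mixture of indicators of members of $\mathcal S$, with mass $O(\log^{R+1}n)$. The lemma follows. ■

**Proof of Lemma 5.6** (i) Under both $Q_0$ and $Q_1$, $X$ is standard normal. Condition on $X$ with $|Z|\le\log n$. Under $Q_1$, orthogonality of the cosines gives
$$E\,\mathsf T_j(\cos U)=E\cos(jU)=E\,\mathsf T_j(\cos U_0+a_2Z),\qquad j\le J.$$
So $V-\varepsilon'$ has the same first $J$ moments under both laws, and it is bounded by $2a_1$. Taylor expansion of the density of $\varepsilon'$ in $L^1$ bounds the distance between the two conditional laws of $V$ by $Ca_1^{J+1}$. Hence
$$\operatorname{TV}(Q_0,Q_1)\le Cna_1^{J+1}+nP(|Z|>\log n)\to0 .$$

(ii) Fix $i$ and condition on $\xi'$. Let $\Lambda(u;z,y)$ be
$$\Gamma_i(u,z)\exp\{-(y-t_iz-a_1\cos u)^2\}$$
divided by its average over $u$. Given $\xi$, the likelihood ratio of one pair with respect to $Q_i$ is $\{1+O(e^{-K^2/2})\}\Lambda(K\theta_0^\top X;Z,V)$.

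Write $\Lambda=\sum_{j\in\mathbb Z}\Lambda_j(z,y)e^{\mathrm iju}$, with $\Lambda_0=1$. With $y'=y-t_iz$,
$$|\Lambda-1|\le C\{a_2\log n+a_1(1+|y'|)\}e^{Ca_1|y'|}.$$
Parseval's identity and $\min(\alpha^*,\beta)\ge1$ give
$$\Omega:=E_{Q_i}\sum_{j\ne0}|\Lambda_j|^2\le C(a_1^2+a_2^2\log^2n)\le CK^{-2}.$$

Let $\xi^*$ be a conditionally independent copy of $\xi$, with corresponding index $\theta^*$. Under $Q_i$, the vector $(X_1,W)$ is standard normal and independent of $(Z,V)$. Multiply the two Fourier series and integrate over $(X_1,W)$. The term with frequencies $j$ and $-j'$ acquires the factor
$$\exp\big[-K^2\{(j-j')^2+|j\xi-j'\xi^*|^2\}/2\big].$$
By the Cauchy–Schwarz inequality, the terms with $j\ne j'$ sum to $O(e^{-K^2/2})$. Therefore
$$E_{Q_i}\Lambda(K\theta_0^\top X;Z,V)\Lambda(K\theta^{*\top}X;Z,V)\le1+\Omega e^{-K^2|\xi-\xi^*|^2/2}+Ce^{-K^2/2}.$$
The conditional chi-square divergence of $P_i$ from $Q_i$ is thus at most
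$$\{1+o(1)\}\,E\exp\big(n\Omega e^{-K^2|\xi-\xi^*|^2/2}\big)-1 .$$
Here $\xi-\xi^*\sim N(0,2s^2I_d)$. The event $|\xi-\xi^*|^2\le s^2d$ has probability at most $e^{-cd}$, while $n\Omega\le Cpn^{-2\varsigma}=o(d)$. Off this event, $K^2|\xi-\xi^*|^2\ge cn^{2\varsigma}$. So the divergence tends to zero, uniformly in $\xi'$.

(iii) Take the $3n$ pairs $(y,u)$ in (H). Draw a number $K'$ with the law of $K|\xi''|$. With probability tending to one, $K'\ge n^\varsigma/4>6\sqrt m$.

Append $d-m$ independent standard normal coordinates to each $y$, and add $(K'^2-36m)^{1/2}y_{m+1}$ to $u$. Apply one uniformly random rotation to all the extended vectors, and call the results $W$. In the planted case, up to an event of probability $o(1)$,
$$u=K\xi''^\top W+n^{-2}e\pmod{2\pi},$$
where $\xi''\sim N(0,s^2I_d)$ is independent of the standard normal vectors $W$. In the uniform case, the phases remain uniform and independent of the $W$.

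Draw $\xi'$, and for each pair draw standard normal $X_1$ and $Z$. Put
$$U=u+K(X_1+t_iZ+\xi'^\top W)\pmod{2\pi}.$$
Accept the pair with probability $\Gamma_i(U,Z)/2$. With probability tending to one, at least $n$ pairs are accepted. Output $\xi'$ and the first $n$ accepted values of $(X,V)$, where $V=t_iZ+a_1\cos U+\varepsilon'$.

In the uniform case the output has law $Q_i$, up to $o(1)$ in total variation. In the planted case it would have law $P_i$, up to $o(1)$, if the noise $n^{-2}e$ were absent. That noise changes each acceptance probability and each conditional mean of $V$ by $O(n^{-2}|e|)$. It therefore changes the output law by $O(1/n)$ in total variation.

All these operations take polynomial time. A polynomial-time test between $P_i$ and $Q_i$ with non-vanishing advantage would thus contradict (H). ■
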